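\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}_{\sigma,\lambda}}

\title{A Sharp Computational Threshold in the Degree of Sampling for\\
Off-Policy $Q(\sigma,\lambda)$ Control with Linear Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm $Q(\sigma,\lambda)$ passes from naive $Q(\lambda)$ to Sarsa$(\lambda)$ as its
sampling parameter $\sigma$ goes from $0$ to $1$. We show that, with linear features, $\sigma$
drives a phase transition in computational complexity. Consider finite episodic control problems
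with discount $\gamma\in(0,1)$, trace decay $\lambda\in[0,1)$, and a fixed behavior policy whose
smallest action probability is $p$. Put
\[
\sigma_c=1-\frac1\gamma\sqrt{\frac{p\,(1-\gamma^2)(1-\gamma^2\lambda^2)}{1-p}} .
\]
If $\sigma\ge\sigma_c$, the projected Bellman equation has exactly one solution for every MDP and
all linearly independent features. This solution can be computed to any precision in polynomial
time, and on-line $Q(\sigma,\lambda)$ with Robbins--Monro step-sizes converges to it almost surely.
For every fixed rational choice of parameters with $\sigma<\sigma_c$, deciding whether a solution
exists is NP-complete, and minimizing the mean square projected Bellman error is NP-hard even up
to an additive constant. Finding a solution remains PPAD-hard on instances where one exists and
the on-line iterates stay bounded. Hence, unless P${}={}$NP, no polynomial-time method solves the
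equation on a larger range of parameters than the one on which the plain on-line update always
converges. For Q-learning the transition is at $\gamma^2=p$.
\end{abstract}

\section{Introduction}

A reinforcement learning agent estimates action values from the trajectories it experiences.
Temporal-difference (TD) learning does so by bootstrapping, and eligibility traces let it use many
steps of experience at the cost of one extra vector \citep{sutton88}. In large problems the values
are combinations of features, and the learner looks for a solution of a \emph{projected Bellman
equation} \citep{tvr97}.

The $Q(\sigma)$ algorithm \citep{deasis18} averages a sampled backup ($\sigma=1$) and an expected
backup ($\sigma=0$). \citet{yang18} added traces and obtained $Q(\sigma,\lambda)$, which joins
Sarsa$(\lambda)$ to the off-policy $Q(\lambda)$ of \citet{haru16}. Their analysis is tabular. Their
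control experiments use linear features and favor intermediate values of $\sigma$.

With a fixed behavior policy, the two ends have opposite defects. Full sampling is stable
\citep{tvr97}, but it only evaluates the behavior policy. Pure expectation aims at the optimal
policy, but it can diverge, as can other off-policy methods with features
\citep{baird95,touati18,yang19}. One response is to keep the equation and replace the update.
Greedy-GQ \citep{maei10} and GQ$(\sigma,\lambda)$ \citep{yang19} descend the mean square projected
Bellman error, and Zap Q-learning \citep{devraj17} uses a matrix gain. For a fixed target policy
the equation is linear and this approach succeeds. In control, it has not produced a global
solution for general features. This leaves a basic question: \emph{how far can one move from
sampling toward expectation before the control equation becomes intractable, and can a better
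algorithm move further than the plain one?}

The closest earlier results concern the case $\sigma=\lambda=0$. The equation may have no solution
\citep{defarias00}. \citet{mehta26} give one-dimensional examples with no solution or two
solutions, which is the phenomenon our reduction exploits. \citet{melo08} and \citet{chen22} give
sufficient conditions for convergence that couple the features to the behavior policy. For
$\lambda=0$, our positive result is a Cauchy--Schwarz estimate of the same kind. For behavior
policies that follow the weights, \citet{meyn23} and \citet{liu25} prove boundedness but not
convergence. \citet{kane22} prove hardness of learning a good policy under linear realizability,
using exponentially many states and a growing horizon. Our instances have polynomially many states
and a constant horizon, and our question is where hardness begins. The answer resembles the
transition of the hard-core model, where uniqueness and tractability end at the same point
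\citep{weitz06,sly10}.

Throughout, problems are finite and episodic, the behavior policy is fixed, and $\gamma,\lambda<1$.
The contributions are the following.
\begin{itemize}
\item For $\sigma<\sigma_c$ we prove a universality theorem. On the nonnegative orthant, and up to
a positive factor, the expected update can be any rational affine field plus any sum of rational
rectified linear terms (Theorem~\ref{thm:univ}).
\item We deduce that, for all fixed rational parameters with $\sigma<\sigma_c$, the control
equation is NP-hard with a constant gap (Theorem~\ref{thm:np}). It is PPAD-hard on stable instances
(Theorem~\ref{thm:ppad}). These are the main results, and they apply to every algorithm.
\item We show that the threshold is exact. For $\sigma\ge\sigma_c$ the solution is unique,
computable in polynomial time, and reached by on-line $Q(\sigma,\lambda)$
(Theorems~\ref{thm:mono}, \ref{thm:poly} and~\ref{thm:online}).
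\end{itemize}
The hardness concerns the projected equation, which is what the methods above try to solve. It does
not concern the optimal policy of an explicitly given MDP, which linear programming finds.

\section{Framework and Notation}

An MDP has a finite set $\mathcal S$ of nonterminal states, a finite action set $\mathcal A$ with
$|\mathcal A|\ge2$, a start distribution $\xi$, transition probabilities $P(s'|s,a)$, and bounded
rewards with means $r(s,a)$. All functions vanish at the terminal state. We fix
$\gamma\in(0,1)$, $\lambda\in[0,1)$ and $\sigma\in[0,1]$, and write $\beta=\gamma\lambda$.

For a function $f$ on $\mathcal S$, let $(Pf)(s,a)=\sum_{s'}P(s'|s,a)f(s')$. For a policy $\nu$ and
a function $x$ on $\mathcal S\times\mathcal A$, let $(\nu x)(s)=\sum_a\nu(a|s)x(s,a)$ and
$P^\nu x=P(\nu x)$. The features $\phi(s,a)\in\R^n$ are the rows of a matrix $\Phi$, and
$Q_\theta=\Phi\theta$. We write $e_i$ for the unit vectors, and $\theta^+=\max(\theta,0)$ and
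$\theta^-=\max(-\theta,0)$ coordinatewise.

\begin{assumption}\label{as:1}
The behavior policy $\mu$ is fixed, with $\mu(a|s)\ge p>0$ for all $s,a$. Under $\mu$ every state is
reachable and episodes end almost surely. The matrix $\Phi$ has full column rank.
\end{assumption}

An \emph{instance} is an MDP, a behavior policy and features satisfying Assumption~\ref{as:1}. In
computational statements, all of these are listed explicitly with rational entries.

Let $d(s)$ be the expected number of visits to $s$ in an episode, and let $d(s,a)=d(s)\mu(a|s)$.
Then
\begin{equation}\label{eq:flow}
\sum_{s,a}d(s,a)P(s'|s,a)=d(s')-\xi(s').
\end{equation}
Put $D=\mathrm{diag}(d(s,a))$, $G=\Phi^\top D\Phi$, $\langle x,y\rangle=x^\top Dy$ and
$\|x\|_d^2=\langle x,x\rangle$. At a single state we use
$(x,y)_s=\sum_a\mu(a|s)x(s,a)y(s,a)$ and $|x|_s^2=(x,x)_s$. Norms of weight vectors are Euclidean.

\subsection{The Control Equation}

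The TD error of $Q(\sigma,\lambda)$ with a greedy target policy, and its trace, are
\begin{align*}
\delta_t(\theta)&=R_t+\gamma\Big[\sigma Q_\theta(S_{t+1},A_{t+1})
+(1-\sigma)\max_aQ_\theta(S_{t+1},a)\Big]-Q_\theta(S_t,A_t),\\
z_t&=\beta z_{t-1}+\phi(S_t,A_t),\qquad z_{-1}=0 .
\end{align*}

\begin{definition}
Let $(FQ)(s)=\sigma(\mu Q)(s)+(1-\sigma)\max_aQ(s,a)$. The \emph{mixed-sampling operator}
\citep{yang18} with a greedy target is
\[
\T Q=Q+(I-\beta P^\mu)^{-1}(r+\gamma PFQ-Q).
\]
The \emph{mean update} is
\begin{equation}\label{eq:h}
h(\theta)=\E\sum_t\delta_t(\theta)z_t=\Phi^\top D(\T Q_\theta-Q_\theta),
\end{equation}
where the sum runs over one episode. A \emph{fixed point} is a zero of $h$. The \emph{mean square
projected Bellman error} is $J(\theta)=h(\theta)^\top G^{-1}h(\theta)$.
\end{definition}

The second equality in \eqref{eq:h} follows by expanding $z_t$ and conditioning each $\delta_t$ on
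the history up to $(S_t,A_t)$. If $\Pi$ is the orthogonal projection onto the span of the features,
then $J(\theta)=\|Q_\theta-\Pi\T Q_\theta\|_d^2$.

With one-hot features, the fixed point solves $Q=r+\gamma PFQ$. It is therefore the optimal value
among policies of the form $\sigma\mu+(1-\sigma)\pi$, as \citet{kozuno21} showed for
$\sigma=\lambda$. It is nonincreasing in $\sigma$, and for $\sigma>0$ it is in general not $q^*$.
We do not use the convergence statements of \citet{yang18}, which name $q^*$ as the limit.

\subsection{The Threshold}

Define
\[
\chi^2=(1-\sigma)^2\,\frac{1-p}{p},\qquad
u=\frac\gamma2\sqrt{(1-\lambda)^2+\chi^2},\qquad
v=\frac\gamma2\sqrt{(1+\lambda)^2+\chi^2}.
\]
We have $2(u^2+v^2)=\gamma^2(1+\lambda^2+\chi^2)$ and $v^2-u^2=\gamma^2\lambda$, so
\[
(1-\gamma^2)(1-\beta^2)-\gamma^2\chi^2=\big(1-(u+v)^2\big)\big(1-(v-u)^2\big).
\]
Also $u>0$ and $0\le v-u\le\beta<1$. Hence
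\begin{equation}\label{eq:thr}
\sigma-\sigma_c\ \text{ and }\ 1-u-v\ \text{ have the same sign.}
\end{equation}
The negative results use the following convention.

\begin{assumption}\label{as:2}
The numbers $\gamma,\lambda,\sigma$ are fixed rationals with $\sigma<\sigma_c$. The behavior policy
is a fixed rational distribution $\mu$ on $\mathcal A$, the same in every state, whose least likely
action $a^*$ has probability $p$.
\end{assumption}

Under Assumption~\ref{as:2}, a \emph{constant} is a number that depends only on
$\gamma,\lambda,\sigma$ and $\mu$.

\section{The Mixed-sampling Operator with Linear Features}

This section describes the mean updates that can occur on the two sides of $\sigma_c$. On one side
they are all monotone. On the other side they are essentially arbitrary.

\subsection{Monotonicity for $\sigma\ge\sigma_c$}

Let $\pi$ be a policy, $\nu=\sigma\mu+(1-\sigma)\pi$ and $\rho=\nu/\mu$. We study the relation
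\begin{equation}\label{eq:y}
y=(I-\beta P^\mu)^{-1}(I-\gamma P^\nu)x .
\end{equation}
Following the classical passage between monotone and nonexpansive maps \citep{minty62}, put $U=x+y$
and $V=x-y$. Then \eqref{eq:y} is equivalent to
\begin{equation}\label{eq:f}
V=Pf,\qquad
f(s)=\gamma(\rho,x)_s-\gamma(\lambda,y)_s=\frac\gamma2\big[(\rho-\lambda,U)_s+(\rho+\lambda,V)_s\big].
\end{equation}

\begin{lemma}\label{lem:pos}
If $\sigma\ge\sigma_c$, then $\langle x,y\rangle\ge(1-u-v)\|x\|_d^2$, and $\langle x,y\rangle>0$
for every $x\ne0$.
\end{lemma}

\begin{proof}
Under $\mu(\cdot|s)$, the ratio $\rho$ has mean $1$ and variance
$(1-\sigma)^2\big(\sum_a\pi(a|s)^2/\mu(a|s)-1\big)\le\chi^2$. Cauchy--Schwarz in \eqref{eq:f} gives
$|f(s)|\le u|U|_s+v|V|_s$. By Jensen's inequality and \eqref{eq:flow},
\begin{equation}\label{eq:jensen}
\|V\|_d^2\le\sum_s\big(d(s)-\xi(s)\big)f(s)^2\le\sum_sd(s)f(s)^2 .
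\end{equation}
Thus $\|V\|_d\le u\|U\|_d+v\|V\|_d$. That is, $\|V\|_d\le\kappa\|U\|_d$ with $\kappa=u/(1-v)$, and
$\kappa\le1$ by \eqref{eq:thr}. Since $2\|x\|_d\le(1+\kappa)\|U\|_d$,
\[
\langle x,y\rangle=\frac{\|U\|_d^2-\|V\|_d^2}{4}\ge\frac{1-\kappa}{1+\kappa}\|x\|_d^2
=\frac{1-u-v}{1+u-v}\|x\|_d^2\ge(1-u-v)\|x\|_d^2 .
\]

It remains to treat the case $u+v=1$ and $\langle x,y\rangle=0$. Then $\|U\|_d=\|V\|_d$, and
convexity gives $f(s)^2\le u|U|_s^2+v|V|_s^2$. Summing this inequality and comparing with
\eqref{eq:jensen} forces equality everywhere. Hence:
\begin{enumerate}
\item[(i)] $f=0$ on the support of $\xi$;
\item[(ii)] $f(s)^2=u|U|_s^2+v|V|_s^2$ for all $s$;
\item[(iii)] $f(s')=V(s,a)$ whenever $P(s'|s,a)>0$.
\end{enumerate}
If $f(s)=0$, then $U$ and $V$ vanish at $s$ by (ii), and $f$ vanishes at all successors of $s$ by
(iii). Every state is reachable, so (i) gives $x=0$.
\end{proof}

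\begin{theorem}[Monotonicity]\label{thm:mono}
Suppose that $\sigma\ge\sigma_c$. For every instance there is $\eta>0$ such that
\begin{equation}\label{eq:mono}
(\theta-\theta')^\top\big(h(\theta)-h(\theta')\big)\le-\eta\|\theta-\theta'\|^2
\quad\text{for all }\theta,\theta',
\end{equation}
and there is exactly one fixed point $\theta^*$. If $\sigma>\sigma_c$ and $G\succeq I/B$, one may
take $\eta=(1-u-v)/B$.
\end{theorem}

\begin{proof}
Put $x=\Phi(\theta-\theta')$. The number $\max_aQ_\theta(s,a)-\max_aQ_{\theta'}(s,a)$ lies between
the smallest and the largest value of $x(s,\cdot)$. So it equals $(\pi x)(s)$ for some policy
$\pi$, and
\[
h(\theta)-h(\theta')=-N_\pi(\theta-\theta'),\qquad
N_\pi=\Phi^\top D(I-\beta P^\mu)^{-1}(I-\gamma P^\nu)\Phi .
\]
The matrix $N_\pi$ is affine in $\pi$, so it is a convex combination of the finitely many matrices
of deterministic policies. Their symmetric parts are positive definite by Lemma~\ref{lem:pos}. Let
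$\eta$ be the least eigenvalue of these symmetric parts, and let $L_h$ be the largest norm of the
matrices. Then \eqref{eq:mono} holds and $h$ is $L_h$-Lipschitz. The map
$\theta\mapsto\theta+\eta L_h^{-2}h(\theta)$ is therefore a contraction, and $h$ has exactly one
zero. The last claim is the first inequality of Lemma~\ref{lem:pos}.
\end{proof}

\subsection{Universality for $\sigma<\sigma_c$}

Once $u+v>1$, the estimates of Lemma~\ref{lem:pos} can be reversed on a tree. The construction
scales the features geometrically along a path, as in the error amplification examples of
\citet{wang21}. Here the scaling is tuned to work arbitrarily close to the threshold, and the sign
of the kink at $\theta=0$ also matters.

\begin{lemma}[Amplifier]\label{lem:amp}
Under Assumption~\ref{as:2} there is a rational instance with one feature, zero rewards and
episodes of a constant length $\ell+1$, whose mean update is
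\[
h(\theta)=g\,\theta+c_0\,\theta^-\qquad\text{with rational constants }g>0,\ c_0>0 .
\]
\end{lemma}

\begin{proof}
In this proof $(\cdot,\cdot)$ and $|\cdot|$ refer to $L^2(\mu)$ on $\mathcal A$. Let $\pi$ always
choose $a^*$, so that $\rho(a)=\sigma+(1-\sigma)\mathbb I\{a=a^*\}/p$. This function has variance
exactly $\chi^2$, which gives $u=\frac\gamma2|\rho-\lambda|$ and $v=\frac\gamma2|\rho+\lambda|$. It
is not constant, because $\sigma<\sigma_c<1$.

\smallskip\noindent\textbf{Step 1: One state.}
Put $V_0=\rho+\lambda\ge0$ and $U_0=\varrho\,(\rho-\lambda)$. Since $u+v>1$, we can choose a
rational $\varrho>0$ such that
\[
|U_0|<|V_0|<\Lambda,\qquad
\Lambda:=u|U_0|+v|V_0|=\frac\gamma2\big[(\rho-\lambda,U_0)+(\rho+\lambda,V_0)\big].
\]
The last expression shows that $\Lambda$ is rational. Define
\[
X=\frac{U_0+V_0}2,\qquad Y=\frac{U_0-V_0}2,\qquad
Z=\frac{\Lambda\,(\rho-\lambda)}{\gamma\,|\rho-\lambda|^2}.
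\]
Then
\begin{equation}\label{eq:local}
\gamma(\rho,X)-\gamma(\lambda,Y)=\gamma(\rho,Z)-\gamma(\lambda,Z)=\Lambda,
\qquad (X,Y)<0,\qquad (X,V_0)>0 .
\end{equation}
Both inequalities follow from $|U_0|<|V_0|$. Each of $X$ and $Z$ is a positive multiple of $\rho$
plus a constant, so each is largest at $a^*$.

\smallskip\noindent\textbf{Step 2: The tree.}
The states are the words over $\mathcal A$ of length at most $\ell$. An episode starts at the empty
word, and each action is appended to the current word. The episode ends after an action is taken at
a word of length $\ell$. Define scales by $w(\emptyset)=1$ and $w(sa)=w(s)V_0(a)/\Lambda\ge0$. Put
\[
\big(x(s,a),\,y(s,a)\big)=
\begin{cases}
w(s)\big(X(a),\,Y(a)\big)&\text{if $s$ has length less than }\ell,\\
w(s)\big(Z(a),\,Z(a)\big)&\text{if $s$ has length }\ell .
\end{cases}
\]
The feature is $x$. By \eqref{eq:local}, the function $f$ in \eqref{eq:f} equals $\Lambda w$. Before
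the last layer, $(x-y)(s,a)=w(s)V_0(a)=f(sa)$. On the last layer, $x-y=0=Pf$. Thus \eqref{eq:y}
holds.

For $\theta\ge0$ the action $a^*$ is greedy in every state, so $h(\theta)=-\theta\langle x,y\rangle$.
With $\zeta=|V_0|^2/\Lambda^2<1$ we have $\E\,w(S_t)^2=\zeta^t$. Therefore
\[
\langle x,y\rangle=(X,Y)\sum_{t<\ell}\zeta^t+\zeta^\ell|Z|^2 .
\]
Fix $\ell\ge1$ so large that this is negative, and let $g=-\langle x,y\rangle$.

\smallskip\noindent\textbf{Step 3: Negative weights.}
Let $\mathrm{sp}(s)=\max_ax(s,a)-\min_ax(s,a)$. For every real $\theta$,
\[
F(\theta x)=\theta\,\nu x+(1-\sigma)\,\theta^-\,\mathrm{sp}.
\]
So $h(\theta)=g\theta+c_0\theta^-$ with
$c_0=\gamma(1-\sigma)\langle x,(I-\beta P^\mu)^{-1}P\,\mathrm{sp}\rangle$.

On each layer, $\mathrm{sp}$ is a positive multiple of $w$. The conditional mean of a later scale
is a positive multiple of the current scale. Hence, at a pair $(s,a)$ of layer $t<\ell$, the
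function $(I-\beta P^\mu)^{-1}P\,\mathrm{sp}$ equals $K_t\,w(sa)$ for some $K_t>0$. It vanishes on
layer $\ell$. By \eqref{eq:local},
\[
c_0=\gamma(1-\sigma)\,\frac{(X,V_0)}{\Lambda}\sum_{t<\ell}\zeta^tK_t>0 .\qedhere
\]
\end{proof}

\begin{theorem}[Universality]\label{thm:univ}
Let Assumption~\ref{as:2} hold. Given a rational $n\times n$ matrix $M$ and rational vectors $b$,
$\psi_1,\dots,\psi_m$, $\omega_1,\dots,\omega_m$, one can compute in polynomial time a number
$c_1>0$ with the following property. For every rational $c\ge c_1$, one can construct in polynomial
time a number $W>0$ and an instance, with $n$ features and episodes of length at most $\ell+1$, such
that
\begin{equation}\label{eq:univ}
W\,h(\theta)=M\theta+b+\sum_{j=1}^m\psi_j\,(\omega_j^\top\theta)^++c\,\theta^-
\qquad\text{for all }\theta\in\R^n .
\end{equation}
\end{theorem}

\begin{proof}
The instance is a disjoint union of small MDPs, which we call \emph{components}. Each component has
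a positive mass, $W$ is the total mass, and an episode starts in a component with probability equal
to its mass divided by $W$. Then $Wh$ is the sum of the mean updates of the components, each
multiplied by its mass. The same holds for $WG$.

\smallskip\noindent\textbf{Step 1: Four components.}
Rewards are zero unless stated otherwise. The updates follow directly from \eqref{eq:h}.
\begin{itemize}
\item An \emph{anchor} has one state, feature $e_i$ for all actions, and reward $r$. Its update is
$e_i(r-\theta_i)$.
\item A \emph{link} visits two states in turn. Their features are $\psi$ and $\omega$ for all
actions. Its update is
\[
\big[\gamma(1-\lambda)\psi\omega^\top-\psi\psi^\top-\omega\omega^\top\big]\theta .
\]
\item A \emph{rectifier} is a link in which the second state has feature $\omega$ for $a^*$ and
feature $0$ for the other actions. Its update is
\[
\gamma(1-\sigma)\,\psi\,(\omega^\top\theta)^+
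+\big[\gamma p(\sigma-\lambda)\psi\omega^\top-\psi\psi^\top-p\,\omega\omega^\top\big]\theta .
\]
\item An \emph{amplifier} is the instance of Lemma~\ref{lem:amp} with features $x(s,a)e_i$. Its
update is $e_i(g\theta_i+c_0\theta_i^-)$.
\end{itemize}

\noindent\textbf{Step 2: Assembly.}
For each $j$, add a rectifier for $(\psi_j,\omega_j)$ with mass $1/(\gamma(1-\sigma))$. This
produces the sum in \eqref{eq:univ}, together with a linear term. Let $M'$ be $M$ minus the matrix
of that linear term.

For each nonzero entry $M'_{ik}$ with $i\ne k$, add a link with $\psi=\mathrm{sign}(M'_{ik})e_i$,
$\omega=e_k$ and mass $|M'_{ik}|/(\gamma(1-\lambda))$. It produces this entry and otherwise changes
only the diagonal. What is still missing in coordinate $i$ is $m_i\theta_i+b_i+c\theta_i^-$, where
\begin{equation}\label{eq:mi}
m_i=M'_{ii}+\frac1{\gamma(1-\lambda)}\sum_{k\ne i}\big(|M'_{ik}|+|M'_{ki}|\big).
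\end{equation}

Put $c_1=(c_0/g)(1+\max_i|m_i|)$. For each $i$, add an amplifier with mass $c/c_0$. Also add an
anchor with mass $w_i=cg/c_0-m_i\ge1$ and reward $b_i/w_i$. Together they contribute exactly the
missing term. The anchors give $\Phi$ full column rank.
\end{proof}

\begin{remark}
The last term of \eqref{eq:univ} vanishes on the nonnegative orthant. An extra weight $\theta_0$
with update $1-\theta_0$ supplies offsets for the rectifiers. Networks with one hidden layer of
rectifiers are dense in the continuous functions on a compact set \citep{leshno93}. So, on the
hyperplane $\theta_0=1$, the field $Wh$ can uniformly approximate any continuous vector field on a
compact subset of the orthant.
\end{remark}

\section{Complexity of $Q(\sigma,\lambda)$ Control}

We now turn the two structural theorems into a complexity dichotomy.

\begin{theorem}[Tractability]\label{thm:poly}
Fix rational $\gamma,\lambda,\sigma$ with $\sigma\ge\sigma_c$. Given an instance and a rational
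$\epsilon\in(0,1)$, a point $\theta$ with $\|\theta-\theta^*\|\le\epsilon$ can be computed in time
polynomial in the input length and $\log(1/\epsilon)$.
\end{theorem}

\begin{proof}
Let $N$ be the input length. For deterministic $\pi$, the matrix $N_\pi$ has rational entries of
polynomial length. A positive definite matrix of this kind has least eigenvalue at least
$2^{-\mathrm{poly}(N)}$, by its determinant. So in Theorem~\ref{thm:mono} we may use known bounds
$\eta=2^{-\mathrm{poly}(N)}$ and $L_h=2^{\mathrm{poly}(N)}$. Moreover
$\|\theta^*\|\le\|h(0)\|/\eta$, and $h$ can be evaluated in polynomial time.

Run the central-cut ellipsoid method \citep{gls88}, starting from a ball of radius
$1+\|h(0)\|_1/\eta$ about the origin. At a center $\theta$, stop if $\|h(\theta)\|\le\eta\epsilon$.
By \eqref{eq:mono}, such a point is within $\epsilon$ of $\theta^*$. Otherwise
$\|\theta-\theta^*\|>\eta\epsilon/L_h$, and every $\theta'$ within $\eta^2\epsilon/L_h^2$ of
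$\theta^*$ satisfies
\[
h(\theta)^\top(\theta'-\theta)\ge\eta\|\theta-\theta^*\|^2
-L_h\|\theta-\theta^*\|\,\eta^2\epsilon/L_h^2\ge0 .
\]
So the cut with normal $h(\theta)$ retains a fixed ball of radius $\eta^2\epsilon/L_h^2$. By the
volume bound of the method, it stops after polynomially many steps.
\end{proof}

For the other side we use the following form of the PCP theorem \citep{feige98}. Consider 3-CNF
formulas in which each clause has three distinct variables and each variable occurs in five clauses.
There is $\epsilon_0>0$ such that it is NP-hard to distinguish satisfiable formulas from formulas
in which every assignment violates at least an $\epsilon_0$ fraction of the clauses. The encoding of
Boolean variables by the two roots of a kinked equation is familiar from absolute value equations
\citep{mangasarian07}.

\begin{theorem}[NP-hardness with a constant gap]\label{thm:np}
Under Assumption~\ref{as:2}, deciding whether an instance has a fixed point is NP-complete.
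Moreover, there is a constant $\epsilon_1>0$ such that it is NP-hard to distinguish the cases
\[
\text{a fixed point exists}\qquad\text{and}\qquad J(\theta)>\epsilon_1\ \text{ for all }\theta .
\]
This holds for instances with $O(n)$ states and deterministic transitions in which rewards, features
and episode lengths are bounded by constants, each feature vector has at most one nonzero entry, and
$G$ is diagonal with entries of order $1/n$.
\end{theorem}

\begin{proof}
For membership in NP, guess a greedy action in each state. The conditions that these actions are
greedy and that $h(\theta)=0$ form a linear program.

\smallskip\noindent\textbf{Step 1: The instance.}
Take a formula as above with $m$ clauses, and hence $3m/5$ variables. Use one weight $\theta_i$ for
each variable and one weight $\theta_j$ for each clause, so $n=8m/5$. Give a positive literal of
variable $i$ the value $\theta_i$, and a negative literal the value $1-\theta_i$. Let
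$\mathrm{lit}_j(\theta)$ be the sum of the three values in clause $j$. Apply Theorem~\ref{thm:univ},
without rectifiers, to obtain $H=Wh$ with
\begin{align*}
H_i(\theta)&=\theta_i+c\,\theta_i^--1&&\text{for each variable }i,\\
H_j(\theta)&=\theta_j+c\,\theta_j^-+\tfrac12-\mathrm{lit}_j(\theta)&&\text{for each clause }j .
\end{align*}
By \eqref{eq:mi}, each of the numbers $m_i$ lies between $1$ and $1+5/(\gamma(1-\lambda))$. We can
therefore take for $c$ a constant with $c\ge5$.

Each coordinate occurs in at most seven components, and all masses lie between positive constants.
Every feature vector is a bounded multiple of a unit vector, and rewards are at most $5/2$ in
absolute value. Hence there is a constant $C$ such that $W\le Cm$ and $WG$ is diagonal with entries
in $[1,C]$. The anchors also give $W\ge n$. In particular,
\begin{equation}\label{eq:J}
J(\theta)\ge\frac{\|H(\theta)\|^2}{CW}\ge\frac{\|H(\theta)\|^2}{C^2m}.
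\end{equation}

\noindent\textbf{Step 2: Satisfiable formulas.}
Take a satisfying assignment. Set $\theta_i=1$ for true variables and $\theta_i=-1/(c-1)$ for false
ones. Then $H_i=0$. True literals have value at least $1$ and false literals have value at least
$-1/4$, so $\mathrm{lit}_j\ge1/2$ for every clause. Setting $\theta_j=\mathrm{lit}_j-1/2\ge0$ gives
$H_j=0$. Thus a fixed point exists.

\smallskip\noindent\textbf{Step 3: Formulas far from satisfiable.}
Given any $\theta$, declare variable $i$ true if $\theta_i\ge0$ and false otherwise. A false literal
of variable $i$ then has value at most $|H_i(\theta)|$. Indeed, a false positive literal has
negative value, and a false negative literal has value $1-\theta_i=-H_i(\theta)$.

Since $\theta_j+c\theta_j^-\ge0$, every violated clause $j$ satisfies
$H_j\ge\frac12-\sum_{i\in j}|H_i|$. By Cauchy--Schwarz,
\[
H_j^2+\sum_{i\in j}H_i^2\ge\frac1{16}.
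\]
Sum over the violated clauses, of which there are at least $\epsilon_0m$. Each coordinate is counted
at most five times, so $\|H(\theta)\|^2\ge\epsilon_0m/80$. By \eqref{eq:J}, any rational
$\epsilon_1\in(0,\epsilon_0/(80C^2))$ has the required property.
\end{proof}

In particular, unless P${}={}$NP, no polynomial-time algorithm reaches $J\le\epsilon_1$ even on the
instances that have an exact fixed point. One might hope that the difficulty disappears when the
mean update points inward and a solution is guaranteed. The next theorem shows that it does not. It
uses the fact that finding a symmetric Nash equilibrium of a symmetric two-player game is PPAD-hard.
This follows from \citet{cdt09} by the standard symmetrization \citep{gkt50}.

\begin{theorem}[Hardness on stable instances]\label{thm:ppad}
Under Assumption~\ref{as:2}, finding a fixed point is PPAD-hard on a family of instances, each of
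which has a fixed point and satisfies, for some $\eta,B_0>0$,
\begin{equation}\label{eq:inward}
\theta^\top h(\theta)\le-\eta\,\|\theta\|\,(\|\theta\|-B_0)\qquad\text{for all }\theta .
\end{equation}
\end{theorem}

\begin{proof}
Let $A$ be the $N\times N$ cost matrix of a symmetric game, rescaled to have entries in $[1,2]$.
Write $\theta=(\theta_0,x)$ with $x\in\R^N$. Apply Theorem~\ref{thm:univ} with $c\ge4N^2$ to obtain
$H=Wh$ with
\[
H_0=(N+1)(1-\theta_0)+c\,\theta_0^-,\qquad
H_x=(x+\theta_0\mathbf 1-Ax)^+-x+c\,x^- .
\]

\noindent\textbf{Step 1: Fixed points.}
The equation $H_0=0$ forces $\theta_0=1$. If $x_i<0$, then coordinate $i$ of $H_x$ is positive. So
the fixed points are exactly the points $(1,x)$ with $x=(x+\mathbf 1-Ax)^+$, that is,
\[
x\ge0,\qquad Ax\ge\mathbf 1,\qquad x^\top(Ax-\mathbf 1)=0 .
\]
Such an $x$ is nonzero, and $x/\|x\|_1$ is supported on strategies of least cost against itself. It
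is therefore a symmetric equilibrium. Conversely, a symmetric equilibrium $z$ exists by Nash's
theorem, and it gives the fixed point with $x=z/(z^\top Az)$.

\smallskip\noindent\textbf{Step 2: The inward bound.}
The entries of $A$ lie in $[1,2]$, so $(x-Ax)_i\le2\sqrt N\|x^-\|$ for every $i$. Hence
\begin{align*}
x^\top H_x&\le\|x\|\big(\sqrt N|\theta_0|+2N\|x^-\|\big)-\|x\|^2-c\|x^-\|^2\\
&\le-\tfrac12\|x\|^2+N\theta_0^2+(4N^2-c)\|x^-\|^2 .
\end{align*}
Also $\theta_0H_0\le(N+1)(\theta_0-\theta_0^2)$. Adding the two bounds gives
$\theta^\top H\le-\frac12\|\theta\|^2+(N+1)\|\theta\|$, which is \eqref{eq:inward}.
\end{proof}

\begin{remark}
The hardness needs both control and function approximation. If the greedy policy is replaced by a
fixed target policy, then $h$ is affine and linear algebra settles the equation for every $\sigma$.
With one-hot features, the equation is the optimality equation of a discounted MDP.
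\end{remark}

\section{On-line Implementation of $Q(\sigma,\lambda)$}

The ellipsoid method needs the model. In this section we show that the plain on-line update already
converges on the whole tractable region, and we compare it with arbitrary learners.

\subsection{On-line Learning}

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1:} On-line $Q(\sigma,\lambda)$ with linear features\\
\hline
\textbf{Input:} initial weights $\theta$, deterministic step-sizes $\alpha_k>0$\\
\textbf{For} episode $k=0,1,2,\dots$\\
\quad Set $z=0$, and draw $S_0\sim\xi$ and $A_0\sim\mu(\cdot|S_0)$\\
\quad\textbf{For} $t=0,1,\dots$ until the episode ends\\
\qquad Observe $R_t$ and $S_{t+1}$; if $S_{t+1}$ is nonterminal, draw $A_{t+1}\sim\mu(\cdot|S_{t+1})$\\
\qquad $z\leftarrow\gamma\lambda z+\phi(S_t,A_t)$\\
\qquad $\theta\leftarrow\theta+\alpha_k\,\delta_t(\theta)\,z$\\
\hline
\end{tabular}
\end{center}

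From now on, $\theta_k$ denotes the weight vector at the start of episode $k$, and $\mathcal F_k$ is
the history up to that time. One may also freeze the greedy policy at the start of each episode, as
\citet{yang18} do. This changes neither $h$ nor the proofs below.

\subsection{Convergence Analysis}

\begin{assumption}\label{as:3}
The step-sizes satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{assumption}

\begin{lemma}\label{lem:sa}
Suppose that, for some $\theta^\circ$, $\eta>0$ and $B_0\ge0$,
\[
(\theta-\theta^\circ)^\top h(\theta)\le-\eta\,\|\theta-\theta^\circ\|\,(\|\theta-\theta^\circ\|-B_0)
\qquad\text{for all }\theta .
\]
Let $\Psi(\theta)$ be the squared distance from $\theta$ to the ball of radius $B_0$ about
$\theta^\circ$. There is $C$ such that, whenever $\alpha_k$ is small enough,
\begin{equation}\label{eq:drift}
\E[\Psi(\theta_{k+1})\mid\mathcal F_k]\le(1-2\eta\alpha_k+C\alpha_k^2)\Psi(\theta_k)+C\alpha_k^2 .
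\end{equation}
Under Assumption~\ref{as:3}, $\Psi(\theta_k)\to0$ almost surely.
\end{lemma}

\begin{proof}
The traces are bounded. So there is $L$ such that each map $\theta\mapsto\delta_t(\theta)z_t$ is
$L$-Lipschitz and has norm at most $L(1+\|\theta\|)$. By induction, after $t$ steps of episode $k$
the weights are within $\alpha_kLt\,e^{\alpha_kLt}(1+\|\theta_k\|)$ of $\theta_k$. If the episode
has length $\tau$, it follows that
\[
\theta_{k+1}=\theta_k+\alpha_k\sum_{t<\tau}\delta_t(\theta_k)z_t+E_k,\qquad
\|E_k\|\le\alpha_k^2L^2\tau^2e^{\alpha_kL\tau}(1+\|\theta_k\|).
\]
The sum has conditional mean $h(\theta_k)$. The length $\tau$ is independent of $\mathcal F_k$ and
has a geometric tail, so the moments needed below are bounded for small $\alpha_k$.

The gradient of $\Psi$ is $2$-Lipschitz. Thus
$\Psi(\theta+z)\le\Psi(\theta)+\nabla\Psi(\theta)^\top z+\|z\|^2$. The hypothesis gives
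$\nabla\Psi^\top h\le-2\eta\Psi$. Also $\|\nabla\Psi\|=2\sqrt\Psi$, and
$1+\|\theta\|\le1+\|\theta^\circ\|+B_0+\sqrt{\Psi(\theta)}$. Taking expectations yields
\eqref{eq:drift}.

By the almost-supermartingale theorem of \citet{rs71}, $\Psi(\theta_k)$ converges and
$\sum_k\alpha_k\Psi(\theta_k)<\infty$ almost surely. The limit is therefore zero.
\end{proof}

\begin{theorem}[On-line $Q(\sigma,\lambda)$]\label{thm:online}
\leavevmode
\begin{enumerate}
\item[(a)] If $\sigma\ge\sigma_c$ and Assumption~\ref{as:3} holds, then $\theta_k\to\theta^*$ almost
surely, on every instance and from every initial point.
\item[(b)] Fix parameters with $\sigma>\sigma_c$, and let $B\ge1$. Suppose that episodes have length
at most $T$, that $\|\phi\|\le B$ and $|R_t|\le B$, and that $G\succeq I/B$. Starting from zero, a
suitable constant step-size gives $\E J(\theta_K)\le\epsilon$ after
$K=\mathrm{poly}(B,T,1/\epsilon)$ episodes.
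\item[(c)] Let Assumptions~\ref{as:2} and~\ref{as:3} hold. There is an instance with one feature on
which $\theta_k\to\infty$ almost surely from every positive initial weight. On the instances of
Theorem~\ref{thm:ppad}, the iterates are almost surely bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lem:sa} with $\theta^\circ=\theta^*$ and $B_0=0$. Its hypothesis is
\eqref{eq:mono}.

(b) Here $L=O(B^2)$, $\eta=(1-u-v)/B$ and $\|\theta^*\|\le LT/\eta$. For $\alpha\le1/(LT)$, the
proof of Lemma~\ref{lem:sa} gives \eqref{eq:drift} with $C=O(L^2T^2(1+\|\theta^*\|)^2)$. If also
$\alpha\le\eta/C$, then
\[
\E\|\theta_K-\theta^*\|^2\le(1-\eta\alpha)^K\|\theta^*\|^2+C\alpha/\eta .
\]
Finally, $J(\theta)\le B(LT)^2\|\theta-\theta^*\|^2$. An inverse polynomial $\alpha$ and a polynomial
$K$ therefore suffice.

(c) Use the amplifier, with its feature multiplied by a small positive number. While the weight is
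positive, step $t$ of episode $k$ multiplies it by $1+\alpha_kb_{k,t}$. The numbers $b_{k,t}$ are
bounded functions of the trajectory alone, and $\E\sum_tb_{k,t}=g'>0$. Choose the scaling so that
$\alpha_k|b_{k,t}|\le1/2$ always. The weight then stays positive, and
\[
\log\theta_K\ge\log\theta_0+g'\sum_{k<K}\alpha_k
+\sum_{k<K}\alpha_k\Big(\sum_tb_{k,t}-g'\Big)-C\sum_{k<K}\alpha_k^2 .
\]
The middle sum is a martingale bounded in $L^2$, so the right side tends to infinity almost surely.
The last claim follows from \eqref{eq:inward} and Lemma~\ref{lem:sa}.
\end{proof}

The instances of Theorem~\ref{thm:np} obey the bounds in part (b) with $B=O(n)$ and $T=O(1)$. For
$\sigma>\sigma_c$, Algorithm~1 solves all instances with these bounds in polynomially many steps.
For $\sigma<\sigma_c$ the situation is as follows.

\begin{corollary}
Let Assumption~\ref{as:2} hold, and suppose that $\mathrm{NP}\ne\mathrm{RP}$. No randomized learner
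that samples episodes and runs in time polynomial in $n$ can output, with probability at least
$2/3$, a point with $J\le\epsilon_1$ on every instance of Theorem~\ref{thm:np} that has a fixed
point.
\end{corollary}

\begin{proof}
Given a formula, construct its instance and run the learner on simulated episodes for the allowed
time. The rational probabilities can be sampled with exponentially small error. Evaluate $J$ exactly
at the output, and accept if $J\le\epsilon_1$. This solves an NP-hard problem with one-sided error.
\end{proof}

\section{Examples}

All numbers in this section are evaluations of the formulas above, not simulations.

\subsection{Special Cases}

For $\sigma=\lambda=0$ the algorithm is Q-learning, and the tractable region is $\gamma^2\le p$.
Since $p\le1/|\mathcal A|$, its projected equation is NP-hard for every rational
$\gamma>1/\sqrt{|\mathcal A|}$, whichever state-independent rational behavior policy of full support
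is used.

Setting $\sigma=0$ gives naive $Q(\lambda)$. Setting $\sigma=\lambda$ gives the operator of Peng's
$Q(\lambda)$ \citep{kozuno21}, whose tractable region is therefore
\[
\gamma^2(1-\lambda)^2(1-p)\le p\,(1-\gamma^2)(1-\gamma^2\lambda^2).
\]

Table~\ref{tab:1} lists some thresholds. For fixed $\sigma$, longer traces shrink the tractable
region. With $\gamma=0.9$, $p=1/2$ and $\sigma=0.6$, the equation is tractable for $\lambda=0$ and
NP-hard for $\lambda=0.8$.

\begin{table}[h]
\centering
\caption{The critical degree of sampling $\sigma_c$, rounded to three places.}
\label{tab:1}
\begin{tabular}{l|c|c|c|c}
\hline
&\multicolumn{2}{c|}{$p=1/2$}&\multicolumn{2}{c}{$p=1/3$}\\
&$\lambda=0$&$\lambda=0.8$&$\lambda=0$&$\lambda=0.8$\\ \hline
$\gamma=0.9$&0.516&0.664&0.658&0.762\\ \hline
$\gamma=0.99$&0.858&0.913&0.899&0.938\\ \hline
\end{tabular}
\end{table}

\subsection{A Small Amplifier}

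Take two equally likely actions, $\gamma=0.8$ and $\sigma=\lambda=0$. Then $\rho=(2,0)$. The choice
$\varrho=0.8$ in Lemma~\ref{lem:amp} gives $\Lambda=1.44$, $X=Z=(1.8,0)$, $Y=(-0.2,0)$ and
$\zeta=2/1.44^2$. Thus
\[
g=0.18\sum_{t<\ell}\zeta^t-1.62\,\zeta^\ell .
\]
This is first positive at $\ell=8$, where $g\approx0.06$.

\section{Conclusion}

For $Q(\sigma,\lambda)$ control with linear features and a fixed behavior policy, three properties
end at the same value $\sigma_c$. They are the guaranteed existence of a unique fixed point, the
guaranteed convergence of the on-line update and, unless P${}={}$NP, solvability in polynomial time.
When $\sigma_c>0$, this gives a precise worst-case reason to choose an intermediate degree of
sampling: $\sigma_c$ is the value closest to pure expectation at which the equation is tractable.
Gradient corrections and matrix gains cannot lower it.

The results are worst-case over MDPs and features, and the constants in the reductions depend on the
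distance to the threshold. They do not cover $\lambda=1$, or behavior policies that change with the
weights.

\end{document}
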